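\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\pr}{\operatorname*{\mathbb{P}}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
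\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ucal}{\mathcal{U}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\poly}{poly}

\title{An Exponential Depth Hierarchy\\ for Lipschitz Functions on the Unit Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that removing a single layer from a neural network can force exponential size at every depth, even when the Lipschitz constant of the target, the radius of the domain and the accuracy are all absolute constants. For every $k\ge2$, we give a convex $1$-Lipschitz function and a distribution on the $d$-dimensional unit ball for which a ReLU network of depth $k+1$ and width $\Ocal(d)$ has exponentially small error, while no network of depth $k$ and size $2^{cd}$ improves on a constant predictor by more than $2^{-cd}$. Here $c>0$ is universal and the weights of the shallower network are unrestricted. In this regime only depths 2 and 3 had been separated \citep{srv2024}, and the known hierarchy for higher depths required an exponentially large domain \citep{safran2026}. We also obtain the hierarchy for sigmoid, tanh, GELU and other common smooth activations, when the weights of the shallower network are bounded by an arbitrary fixed power of the weight bound of the deeper one. Our distribution has structure at exponentially fine scales, which cannot be avoided at large depths without separating classes of threshold circuits. The main ingredient is a self-similar set whose digits can be removed at a rate of one per layer using linear width, and which is exponentially unlikely to come close to any given hypersurface of bounded degree.
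\end{abstract}

\section{Introduction}

A basic goal in the theory of deep learning is to explain what is gained by adding a layer to a network. The standard way to do so is a \emph{depth separation}: a function that a small deep network approximates well, and that shallower networks cannot approximate unless they are exponentially large. The first such results for standard architectures, due to \citet{eldan2016} and \citet{telgarsky2016}, use rapidly oscillating targets. This leaves open the possibility that depth matters only for functions far less regular than those one hopes to learn.

\citet{ses2019} made this concern precise. They noted that the Lipschitz constant of the target, the radius of the domain and the inverse accuracy can be exchanged for one another by rescaling. What matters is therefore their product, which we call the \emph{scale} of a separation. They asked whether depths 2 and 3 can be separated at a scale independent of the dimension. \citet{srv2024} showed that they can, provided that the depth 2 network has at most exponentially large weights.

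Networks used in practice have many more than three layers, and for these much less is known. Recently, \citet{safran2026} separated every pair of adjacent depths for ReLU networks. The scale of that hierarchy is $2^{\Theta(kd^3)}$ at depth $k$, and he left open whether it can be made polynomial, or even constant. Together, these works lead to the following question:

\begin{quote}
\emph{Does every additional layer save exponentially many neurons, even for approximating a $1$-Lipschitz function on the unit ball to constant accuracy?}
\end{quote}

We show that it does. Table~\ref{tbl} compares our result with earlier ones.

\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
There is a universal constant $c>0$ such that for all large $d$ and all $k\ge2$, there exist a convex $1$-Lipschitz function $f$ and an absolutely continuous distribution on the unit ball of $\reals^{2d}$, under which $f$ has constant variance and the following hold.
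\begin{itemize}
\item A ReLU network of depth $k+1$ and width $15d$ approximates $f$ on the support of the distribution with $L_\infty$ error $2^{-cd}$.
\item Every ReLU network of depth $k$ and size at most $2^{cd}$, with arbitrary weights, has mean squared error at least the variance of $f$ minus $2^{-cd}$.
\end{itemize}
\end{theorem}

\begin{table}
\caption{Exponential separations between adjacent depths, with the domain rescaled to a ball of constant radius. ``Deep'' and ``shallow'' refer to the two networks being compared. In the last row $k$ is fixed, and the bound on the shallow weights may be any fixed power of the bound on the deep weights.}
\label{tbl}
\centering
\small
\begin{tabular}{c|c|c|c|c|c}
\toprule
Reference & Depths & Scale & Activations & Shallow weights & Deep weights\\
\midrule
\citet{daniely2017} & 2 vs.\ 3 & $\poly(d)$ & General & Exponential & Polynomial\\
\citet{srv2024} & 2 vs.\ 3 & $\Ocal(1)$ & General & Exponential & Polynomial\\
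\citet{safran2026} & $k$ vs.\ $k+1$ & $2^{\Theta(kd^3)}$ & ReLU & Arbitrary & Exponential\\
\textbf{Thm.~\ref{thm:main}} & $k$ vs.\ $k+1$ & $\Ocal(1)$ & Piecewise linear & Arbitrary & Exponential\\
\textbf{Thm.~\ref{thm:smooth}} & $k$ vs.\ $k+1$ & $\Ocal(1)$ & Smooth & Exponential & Exponential\\
\bottomrule
\end{tabular}
\end{table}

Apart from its scale, the theorem strengthens the known hierarchy in two ways. A deep network of width $w$ now forces size $2^{\Omega(w)}$ at the preceding depth, where \citep{safran2026} gives $2^{\Omega(w^{1/4})}$. Also, the shallower network has only an exponentially small advantage over a constant, even if it is used as a classifier. Our second main result, Thm.~\ref{thm:smooth}, extends the hierarchy to smooth activations.

We should be clear about what the result does not say. The \emph{target} is regular, but the \emph{distribution} is concentrated on very small cubes. The deep network uses large weights to resolve them, and it agrees with the target only on the support. Some feature of this kind is necessary unless one solves a long-standing problem. \citet{vardi2020} showed that for bounded targets and distributions with polynomially bounded support and conditional densities, a superpolynomial separation of a larger constant depth from depth $k\ge4$ yields a separation of threshold circuits from depth $k-2$. For large $k$, this meets the natural proofs barrier \citep{razborov1997}. We prove no circuit lower bound. Our theorem does, however, go all the way up to this barrier. To force size $m$, it needs only weights $m^{\Ocal(1)}$ and conditional densities $m^{\Ocal(k)}$. For fixed $k$, it therefore gives arbitrarily large polynomial gaps inside the regime of \citep{vardi2020}, and superpolynomial gaps as soon as the density bound is allowed to be superpolynomial.

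After listing our contributions and discussing related work, we give the construction and the main theorems in Sec.~\ref{sec:setting}. Sec.~\ref{sec:lb} states the lower bound and outlines its proof, and Sec.~\ref{sec:ub} describes the deep network. Complete proofs are in the appendix.

\subsection*{Our contributions}

\begin{itemize}
\item We construct a set of $2^{\Ocal(d)}$ points in $\reals^d$, which we call \emph{digits}. One hidden layer of width $\Ocal(d)$ can round to these points, yet only an exponentially small fraction of them lies near any hypersurface of bounded degree (Proposition~\ref{prop:digits}).

\item We use the digits to define a convex $1$-Lipschitz function on the unit ball that networks of depth $k$ cannot approximate appreciably better than a constant (Thm.~\ref{thm:lb}). The bound allows arbitrary skip connections. It holds for piecewise linear activations with arbitrary weights, and for smooth activations with exponentially bounded weights.

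\item We show that depth $k+1$ and linear width suffice to approximate the same function uniformly on the support (Thm.~\ref{thm:ub}).

\item Together, these give an exponential hierarchy at constant scale (Thms.~\ref{thm:main} and~\ref{thm:smooth}). This answers the question of \citet{ses2019} at every depth, as well as the question of \citet{safran2026} on the scale of the hierarchy.
\end{itemize}

\subsection*{Related work}

\paragraph{Depth 2 versus depth 3.}
\citet{eldan2016} separated these depths for arbitrary weights and a heavy-tailed distribution. \citet{daniely2017} did so for exponentially bounded weights and a compactly supported one. More recent work treats the Gaussian measure \citep{bortolotto2026}, and product distributions on a cube with arbitrary weights \citep{zhu2027}. At constant scale, radial targets do not yield a superpolynomial separation \citep{ses2019}, and neither does the uniform distribution on a cube \citep{hsu2021}. \citet{srv2024} reached constant scale by attaching to each input of a hard Boolean function a randomly assigned point of a packing. This makes the inputs far apart, and a generalization bound shows that the new coordinates are of no use to a small network. We use the same idea. We apply it to a random sample from the hard distribution, which keeps the exponent independent of the depth. In the piecewise linear case we use a VC bound, which needs no assumption on the weights.

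\paragraph{Higher depths.}
The separations of \citet{telgarsky2016}, and those of \citet{krishnan2026} for exact computation on Boolean inputs, require a growing gap between the two depths to become exponential. So do those of \citet{malach2019}, who used distributions on self-similar sets, as we do. The work closest to ours is \citep{safran2026}, from which we take the recursive plan of the lower bound. One places many small copies of a hard instance so that every hyperplane misses most of them. On a typical copy, the first layer of a ReLU network is then affine and can be removed. An earlier form of this layer removal appears in \citep{srv2024max}. In \citep{safran2026} the copies are in general position, which is achieved with width $\Ocal(d^4)$ and copies of size $2^{-\Ocal(d^3)}$. We replace general position by a small-ball estimate. This gives linear width and a polynomial relation between the size of the copies and the lower bound. The estimate also extends to polynomials, which is what lets us treat smooth activations.

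\paragraph{Barriers from circuit complexity.}
In addition to the barrier of \citep{vardi2020}, \citet{vardi2021} showed that depth lower bounds for explicitly computable Lipschitz functions imply circuit lower bounds. As in \citep{srv2024}, our target is obtained by the probabilistic method, so this second barrier does not apply to it either.

\section{Setting and Main Result}\label{sec:setting}

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology.}
Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, and logarithms are to base 2. We write $\relu{t}=\max\{0,t\}$ and $\clip(t)=\min\{1,\relu{t}\}$, and $\Ucal(\Acal)$ for the uniform distribution on $\Acal$. For a real polynomial $P$, we let $\norm{P}_*$ be the largest absolute value of a coefficient of $P$ other than its constant term.

\paragraph{Neural networks.}
A network of \emph{depth} $k$ has $k-1$ hidden layers and an affine output. Its \emph{size} is the number of hidden neurons, and its \emph{width} is the largest number of neurons in a layer. Bounds on weights also apply to biases. In our lower bounds, each neuron and the output may read the input and all earlier layers, and layers may be empty. The networks in our upper bounds have no skip connections.

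In a \emph{$\sigma$-network} every hidden neuron applies $\sigma$. In a \emph{piecewise linear network} each hidden neuron applies either $\relu{t}$ or the threshold $\ind{t\ge0}$. Given skip connections, any piecewise linear activation with $p$ pieces can be replaced by $\Ocal(p)$ such neurons in the same layer, so our lower bound covers all of these activations.

\subsection{Formal construction}\label{subsec:construction}

The construction has four integer parameters: the dimension $d$, the depth $k\ge2$, a degree $q\ge1$, and the size $m$ that we wish to rule out. For piecewise linear networks we take $q=1$. Throughout, $d$ is sufficiently large in terms of $q$, and
\begin{equation}\label{eq:range}
d\le m\le 2^{d/(50\cdot2^q)}.
\end{equation}
We set
\[
M=8^q,\quad Q=[0,M]^d,\quad \delta=m^{-3},\quad \tau=\delta^{72q^22^q},\quad \rho=\left(\tau\delta^{2q+1}\right)^2,\quad r=\rho^{k+2}.
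\]
For fixed $q$, each of $\delta,\tau,\rho$ is a fixed negative power of $m$. We have not tried to optimize the exponents.

\paragraph{The digits.}
Read a string $\bs\in\{0,1\}^{3qd}$ as $d$ integers of $3q$ bits each. Let $A_0$ be the $d\times3qd$ matrix that maps $\bs$ to this vector of integers, so that $A_0\bs\in\{0,\ldots,M-1\}^d$. The digits are the points $A\bs$, where $A$ is the following perturbation of $A_0$.

\begin{proposition}\label{prop:digits}
There is a matrix $A$ such that all entries of $A-A_0$ lie in $[0,\frac1{24qd}]$, and every non-constant polynomial $P:\reals^d\to\reals$ of degree at most $q$ satisfies
\[
\pr_{\bs\sim\Ucal(\{0,1\}^{3qd})}\left[|P(A\bs)|\le\tau\norm{P}_*\right]\le\delta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:digits}. Fix such an $A$. We call $A\bs+\rho Q$ the \emph{cell} of $\bs$. Since $\rho M\le\frac18$,
\begin{equation}\label{eq:cell}
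A\bs+\rho Q\subseteq A_0\bs+[0,\tfrac14]^d\subseteq Q.
\end{equation}

\paragraph{A label under $k$ digits.}
Draw a label $y\in\{0,1\}$ and strings $\bs_1,\ldots,\bs_k\in\{0,1\}^{3qd}$ uniformly and independently. With $\be_1$ the first standard basis vector, define
\begin{equation}\label{eq:x}
\bu_k=y\be_1,\qquad \bu_{j-1}=A\bs_j+\rho\bu_j\quad(j=k,\ldots,1),\qquad \bx=\bu_0.
\end{equation}
By Eq.~(\ref{eq:cell}), all of these points lie in $Q$.

\paragraph{The distribution and the target.}
Let $\bz$ be uniform on $\{\pm1/\sqrt d\}^d$ and independent of $(\bx,y)$. Draw $m^8$ independent copies $(\bz_i,\bx_i,y_i)$ of $(\bz,\bx,y)$. We say that this sample is \emph{separated} if $\inner{\bz_i,\bz_j}\le\frac12$ for all $i\ne j$. Define
\[
\bp_i=\left(\frac{\bz_i}{2},\frac{\bx_i}{2M\sqrt d}\right),\qquad \Acal=\bigcup_i\left(\bp_i+[-r,r]^{2d}\right),
\]
and define $f:\reals^d\times\reals^d\to\reals$ by
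\begin{equation}\label{eq:f}
f(\bz',\bx')=\max_i\ y_i\relu{\inner{\bz_i,\bz'}-\tfrac14}.
\end{equation}
Since the $\bz_i$ are unit vectors, $f$ is convex and $1$-Lipschitz. Since $\norm{\bp_i}\le1/\sqrt2$, the set $\Acal$ lies in the unit ball. If the sample is separated, then the cubes are disjoint and $f(\bp_i)=y_i/4$. In that case,
\begin{equation}\label{eq:f_cube}
\left|f(\bp_i+\bxi)-y_i/4\right|\le r\sqrt{2d}\le\rho\qquad\text{for all }i\text{ and all }\bxi\in[-r,r]^{2d}.
\end{equation}

Either half of a point in $\Acal$ determines its label. The first half does so robustly, but through a random table that no small network can store. The second half does so through a short computation that requires $k$ hidden layers.

\subsection{Assumptions}

Our theorem for piecewise linear networks needs no assumptions. For other activations we use one assumption for the lower bound and one for the upper bound.

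\begin{assumption}[Lower bound]\label{asm:lb}
The function $\sigma$ is continuous, and it is infinitely differentiable outside a finite nonempty set $Z\subset\reals$. For every $\nu\ge1$ there is a constant $C_\nu$ such that
\[
|\sigma^{(\nu)}(t)|\le C_\nu\dist(t,Z)^{1-\nu}\qquad\text{for all }t\notin Z.
\]
\end{assumption}

The case $\nu=1$ says that $\sigma$ is Lipschitz. The assumption holds with $Z=\{0\}$ for the logistic sigmoid, tanh, arctan, softplus, GELU, SiLU and ELU.

\begin{assumption}[Upper bound]\label{asm:ub}
There is an integer $\kappa$ such that for all $R\ge1$ and $\varepsilon\in(0,1]$, there are depth 2 $\sigma$-networks $I,T:\reals\to\reals$, of width at most $\kappa$ and with weights at most $(2R/\varepsilon)^\kappa$, such that
\[
|I(t)-t|\le\varepsilon\ \text{ for }|t|\le R,\qquad |T(t)-\ind{t>0}|\le\varepsilon\ \text{ for }\tfrac18\le|t|\le R.
\]
\end{assumption}

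The same activations satisfy this assumption. If $\sigma(t)-\relu{t}$ is bounded, then $\sigma(Kt)/K$ is within $\Ocal(1/K)$ of $\relu{t}$, and both $I$ and $T$ can be built from two ReLUs. For the sigmoid, tanh and arctan, we take $T$ to be an affine function of $\sigma(Kt)$ and $I$ an affine function of $\sigma(t/K)$. The errors are $\Ocal(1/K)$ and $\Ocal(R^2/K)$, respectively.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all integers $d\ge C$, $k\ge2$ and $d\le m\le2^{d/100}$. There exist a convex $1$-Lipschitz function $f:\reals^{2d}\to\reals$ and a subset $\Acal$ of the unit ball, which is a finite union of disjoint cubes of side at least $m^{-Ck}$, such that:
\begin{itemize}
\item Every piecewise linear network $\Ncal$ of depth $k$ and size at most $m$, with arbitrary real weights, satisfies
\begin{equation}\label{eq:main_lb}
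\E_{\bp\sim\Ucal(\Acal)}\left[(\Ncal(\bp)-f(\bp))^2\right]\ge\frac1{64}-\frac1m,
\end{equation}
and
\begin{equation}\label{eq:main_sign}
\pr_{\bp\sim\Ucal(\Acal)}\left[\ind{\Ncal(\bp)>0}=\ind{f(\bp)>\tfrac18}\right]\le\frac12+\frac1m.
\end{equation}
\item There is a ReLU network $\Ncal'$ of depth $k+1$ and width $15d$, with weights at most $m^C$, such that
\begin{equation}\label{eq:main_ub}
\sup_{\bp\in\Acal}|\Ncal'(\bp)-f(\bp)|\le\frac1m.
\end{equation}
\end{itemize}
\end{theorem}

Taking $m=\lfloor2^{d/100}\rfloor$ gives the exponential hierarchy. The constant $\frac1{64}$ cannot be improved for this target, since by Eq.~(\ref{eq:f_cube}) the constant function $\frac18$ has error at most $\frac1{64}+\frac1m$.

\begin{theorem}\label{thm:smooth}
Let $\sigma$ satisfy Assumptions~\ref{asm:lb} and~\ref{asm:ub}, and fix integers $k\ge2$ and $a\ge1$. There is a constant $C=C(\sigma,k,a)$ such that the following holds for all integers $d\ge C$ and $d\le m\le2^{d/C}$. There exist a number $W\in[m,m^C]$, a convex $1$-Lipschitz function $f:\reals^{2d}\to\reals$ and a finite union of disjoint cubes $\Acal$ in the unit ball, such that:
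\begin{itemize}
\item Every $\sigma$-network of depth $k$ and size at most $m$, with weights at most $W^a$, satisfies Eq.~(\ref{eq:main_lb}).
\item Some $\sigma$-network of depth $k+1$ and width at most $Cd$, with weights at most $W$, satisfies Eq.~(\ref{eq:main_ub}).
\end{itemize}
\end{theorem}

Since $a$ is arbitrary, the shallower network in Thm.~\ref{thm:smooth} may have much larger weights, and a much larger Lipschitz constant, than the deeper one. Both theorems follow from Thms.~\ref{thm:lb} and~\ref{thm:ub} below, with the parameters given in Appendix~\ref{app:main}.

\section{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Consider one of the following two classes of networks of depth $k$ and size at most $m$.
\begin{enumerate}
\item[(a)] Piecewise linear networks with arbitrary weights. Here $q=1$.
\item[(b)] $\sigma$-networks with weights at most $B=\rho^{-\beta}$. Here $\sigma$ satisfies Assumption~\ref{asm:lb}, $\beta\ge1$ and $q\ge2k(\beta+1)+4$.
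\end{enumerate}
For sufficiently large $d$, with probability at least $\frac12$, the sample in Sec.~\ref{subsec:construction} is separated and every network in the class satisfies Eq.~(\ref{eq:main_lb}). In case (a), every such network also satisfies Eq.~(\ref{eq:main_sign}).
\end{theorem}

In case (a), the threshold on $d$ and all constants hidden in asymptotic notation are universal. In case (b) they may depend on $\sigma,k,\beta$ and $q$. The proof is in Appendix~\ref{app:lb}.

The bound is tight for our target up to a polynomial. Replacing the maximum in Eq.~(\ref{eq:f}) by a sum gives a depth 2 ReLU network of size at most $m^8$, which is within $m^8\rho$ of $f$ on $\Acal$.

\subsection{Techniques, and proof sketch of Thm.~\ref{thm:lb}}

\subsubsection{Step 1: Few digits lie near a hypersurface}

Take $q=1$, and suppose that a thin slab with normal $\ba$ contains more than a $2^{-b}$ fraction of the digits. Given any $b$ bit positions, the pigeonhole principle produces two strings that differ only in these positions and whose digits are both in the slab. Their difference is a sparse vector $\bv$ with $\inner{\ba,A\bv}\approx0$. By varying the positions, we collect $2d$ such vectors in triangular form. These impose $2d$ independent conditions on a random $A$, while $\ba$ has only $d$ degrees of freedom and each $\bv$ has only $3^b$ possibilities. A union bound therefore rules out all such slabs of width $2^{-\Ocal(b)}$.

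For larger $q$, a random digit is a sum of $q$ independent vectors with this property. The decoupling method of \citet{costello2006} then reduces polynomials of degree $q$ to linear functions.

\subsubsection{Step 2: Each digit uses up one layer}

We reveal $\bs_1,\bs_2,\ldots$ one at a time. In a piecewise linear network, with high probability no first-layer neuron has its breakpoint in the cell of $\bs_1$. The first layer is then affine in $\bu_1$, so the second layer sees only hyperplanes, and the argument repeats. After $k-1$ digits the whole network is affine, and the last digit hides the label from it.

A smooth neuron is never exactly affine on a cell. Its small nonlinear part cannot be ignored, because later layers can isolate and amplify it. We therefore maintain a weaker invariant: after $j$ digits, every neuron in the first $j$ layers is very close to a polynomial of degree $q$ in $\bu_j$. By Step 1, the input to a neuron varies over a typical cell by a tiny fraction of its distance to $Z$. Assumption~\ref{asm:lb} then gives a Taylor remainder of relative order $\rho^{q/2}$, however steep the neuron is. A large enough constant $q$ makes this remainder smaller than any amplification that the weights allow.

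\subsubsection{Step 3: Passing to a Lipschitz target}

The random vector $\bz$ is independent of the label, so appending it to the input does not help the network. A sample of size $m^8$ is large enough that all networks of size $m$ perform on it as they do on the underlying distribution. It is also small enough that the vectors $\bz_i$ are far apart, so the labels extend to a Lipschitz function. Finally, replacing the sample points by cubes does not help either, since a shift of the input can be absorbed in the biases.

\section{Upper Bound}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Suppose that the sample in Sec.~\ref{subsec:construction} is separated.
\begin{enumerate}
\item[(a)] If $q=1$, then Eq.~(\ref{eq:main_ub}) holds for a ReLU network of depth $k+1$ and width $15d$, with weights at most $\rho^{-2}$.
\item[(b)] Let $\sigma$ satisfy Assumption~\ref{asm:ub}, put $\omega=2\kappa(k+3)+2$, and let $d$ be sufficiently large in terms of $\sigma,k$ and $q$. Then Eq.~(\ref{eq:main_ub}) holds for a $\sigma$-network of depth $k+1$ and width at most $\kappa Md$, with weights at most $\rho^{-\omega}$.
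\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ub}. It matters for Thm.~\ref{thm:smooth} that $\omega$ does not depend on $q$. The network is narrow because the digits stay close to a grid, so each coordinate can be rounded separately. The perturbation that defeats hyperplanes is linear in the resulting bits, and subtracting it requires no further neurons.

\begin{example}\label{ex:relu}
For the ReLU activation, let
\[
I(t)=\relu{t+1}-1,\qquad T(t)=4\relu{t+\tfrac18}-4\relu{t-\tfrac18}.
\]
Write $\bit_l(n)$ for the $l$-th binary digit of $n$. For $\bu\in\reals^d$, define
\begin{equation}\label{eq:S}
\hat\bs(\bu)_{i,l}=\sum_{n=1}^{M-1}\left(\bit_l(n)-\bit_l(n-1)\right)T\left(u_i-n+\tfrac38\right),\qquad
S(\bu)=\frac{I(\bu)-A\hat\bs(\bu)}{\rho},
\end{equation}
where $I$ acts on each coordinate. When $q=1$ we have $M=8$, and $S$ is computed by one hidden layer with $2\cdot7+1=15$ neurons per coordinate. It satisfies $S(\bu_{j-1})=\bu_j$, so $k$ applications of $S$ take $\bx$ to $y\be_1$.
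\end{example}

Two problems remain open. The first is to remove the weight bound from Thm.~\ref{thm:smooth}. The second is to separate depths 3 and 4 superpolynomially with a depth 4 network whose weights are polynomially bounded, a case that the barrier of \citep{vardi2020} does not cover.

\appendix

\section{Proofs}

Throughout, we write $\Gamma=((d+1)M)^q$. There are at most $(d+1)^q$ monomials of degree at most $q$ in $d$ variables, and each is bounded by $M^q$ on $Q$.

\subsection{Proof of Proposition~\ref{prop:digits}}\label{app:digits}

We first treat linear functions.

\begin{lemma}\label{lem:slab}
Let $b$ be an integer with $\log d\le b\le d$, and put $t=2^{-9b}$ and $\lambda=\frac1{24qd}$. Let $G_0$ be a $d\times3d$ matrix with entries in $[0,M-1]$. Then there is a matrix $G$, with all entries of $G-G_0$ in $[0,\lambda]$, such that for every nonzero $\ba\in\reals^d$ and every $\theta\in\reals$,
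\[
\pr_{\bs\sim\Ucal(\{0,1\}^{3d})}\left[|\inner{\ba,G\bs}-\theta|\le t\norm{\ba}_\infty\right]\le2^{-b}.
\]
\end{lemma}

\begin{proof}
Choose the entries of $G-G_0$ independently and uniformly from $[0,\lambda]$.

The \emph{pivot} of a nonzero vector is the position of its first nonzero coordinate. Call a sequence of nonzero vectors $\bv_1,\ldots,\bv_{2d}\in\{-1,0,1\}^{3d}$ \emph{admissible} if each $\bv_j$ is supported on the first $b$ positions that are not pivots of $\bv_1,\ldots,\bv_{j-1}$. These positions exist because $b\le d$. There are at most $(3^b)^{2d}$ admissible sequences. In each of them, $\bv_j$ equals $\pm1$ at its own pivot and vanishes at all earlier pivots. Hence the restrictions of the vectors to the $2d$ pivots form a triangular matrix with determinant $\pm1$.

Suppose that the conclusion fails for some $\ba$ and $\theta$. By scaling, we may assume that $\norm{\ba}_\infty=1$. More than $2^{3d-b}$ strings satisfy $|\inner{\ba,G\bs}-\theta|\le t$. So for every set of $b$ positions, two of these strings agree outside that set. Their difference is a nonzero vector $\bv\in\{-1,0,1\}^{3d}$, supported on the set, with $|\inner{\ba,G\bv}|\le2t$. Applying this $2d$ times, we obtain an admissible sequence with $|\inner{\ba,G\bv_j}|\le2t$ for all $j$.

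Let $\gamma=t/(d^2M)$, and note that $1/\gamma$ is an integer. Round $\ba$ to a nearest point $\ba'\in(\gamma\mathbb{Z})^d$. Then $\norm{\ba'}_\infty=1$. Since $\norm{G\bv_j}_1\le dbM\le d^2M$, we get
\begin{equation}\label{eq:certificate}
|\inner{\ba',G\bv_j}|\le3t\qquad\text{for }j=1,\ldots,2d.
\end{equation}
There are at most $(3/\gamma)^d$ possibilities for $\ba'$.

Now fix $\ba'$ and an admissible sequence, and choose $i$ with $|a'_i|=1$. Condition on all entries of $G$ except the $2d$ entries of row $i$ in the pivot columns. The vector $(\inner{\ba',G\bv_j})_{j\le2d}$ is the image of these entries under an affine map with determinant $\pm1$. Its density is therefore at most $\lambda^{-2d}$, and Eq.~(\ref{eq:certificate}) holds with probability at most $(6t/\lambda)^{2d}$. By a union bound, the conclusion of the lemma fails with probability at most
\[
\left(9^b\cdot\frac{3d^2M}{t}\cdot\frac{36t^2}{\lambda^2}\right)^d
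=\left(62208\,q^2M\cdot d^4\,9^b\,2^{-9b}\right)^d
\le\left(\frac{62208\,q^2M}{d}\right)^d<1.
\]
Here we used $d\le2^b$, $9^b\le2^{4b}$, and the fact that $d$ is large in terms of $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:digits}]
Let $b=\lceil2^{q+1}\log(1/\delta)\rceil$ and $t=2^{-9b}$. By Eq.~(\ref{eq:range}),
\[
\log d\le b\le2^{q+2}\log(1/\delta)\le d.
\]
Split the columns of $A_0$ into $q$ blocks of $3d$ columns, apply Lemma~\ref{lem:slab} to each block, and let $A$ be the resulting matrix. Then $A\bs=X_1+\cdots+X_q$, where the $X_i$ are independent and each satisfies the small-ball bound of the lemma.

Put $\eta=t^{2q}$, so that $\eta^q=2^{-18q^2b}\ge\tau$. For $1\le i\le q$, let $c_i$ be the largest absolute value of a coefficient of $P$ of degree $i$. Choose $j$ to maximize $c_j\eta^{-j}$. Then
\[
c_i\le\eta c_j\quad\text{for }i>j,\qquad\text{and}\qquad c_j\ge\eta^{q-1}\norm{P}_*>0.
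\]
Let $P_j$ be the part of $P$ of degree at most $j$. On $Q$ we have $|P-P_j|\le\Gamma\eta c_j$. Also, $\tau\norm{P}_*\le\eta c_j$. It therefore suffices to bound the probability of the event
\begin{equation}\label{eq:event}
|P_j(X_1+\cdots+X_q)|\le2\Gamma\eta c_j.
\end{equation}

Fix $X_{j+1},\ldots,X_q$, and let $p$ be the conditional probability of this event. Let $X_1',\ldots,X_j'$ be independent copies of $X_1,\ldots,X_j$. By $j$ applications of the Cauchy--Schwarz inequality, with probability at least $p^{2^j}$, Eq.~(\ref{eq:event}) holds for all $2^j$ ways of choosing $X_i$ or $X_i'$ for each $i\le j$. The alternating sum of these $2^j$ values of $P_j$ is $H[X_1-X_1',\ldots,X_j-X_j']$, where $H$ is the constant tensor of $j$-th partial derivatives of $P_j$. Since $1/t\ge d^9$, we have $2^{q+1}\Gamma\le t^{-q}$. So with probability at least $p^{2^j}$,
\begin{equation}\label{eq:multilinear}
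\left|H[X_1-X_1',\ldots,X_j-X_j']\right|\le2^{q+1}\Gamma\eta c_j\le t^qc_j.
\end{equation}

On the other hand, $H$ has an entry of absolute value at least $c_j$. Contract its indices one at a time. At step $i$, take a largest entry of the current tensor, and let $\ba$ be the vector obtained from it by varying the index about to be contracted. Condition on $X_i'$ and apply Lemma~\ref{lem:slab}. Except with probability $2^{-b}$, we have $|\inner{\ba,X_i-X_i'}|>t\norm{\ba}_\infty$, so the largest absolute entry of the new tensor is more than $t$ times that of the old one. Thus the left side of Eq.~(\ref{eq:multilinear}) exceeds $t^jc_j\ge t^qc_j$ except with probability $j2^{-b}$. We conclude that
\[
p^{2^q}\le p^{2^j}\le q2^{-b}\le q\delta^{2^{q+1}}\le\delta^{2^q},
\]
and hence $p\le\delta$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lb}}\label{app:lb}

The first lemma describes a single neuron on a random cell.

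\begin{lemma}\label{lem:neuron}
Let $P$ be a polynomial of degree at most $q$, and let $\bs$ be uniform on $\{0,1\}^{3qd}$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, the function $\ind{P\ge0}$ is constant on the cell of $\bs$.
\item[(ii)] Let $\sigma$ satisfy Assumption~\ref{asm:lb}. With probability at least $1-|Z|\delta$, there is a polynomial $\tilde P$ of degree at most $q$ such that
\[
\sup_{\bu\in Q}\left|\sigma(P(A\bs+\rho\bu))-\tilde P(\bu)\right|\le C\rho^{(q+1)/2}\sup_Q|P|,
\]
where $C$ depends only on $\sigma$ and $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial if $P$ is constant, so assume that it is not. For $\bu\in Q$ and $\lambda\in[0,1]$, let $\psi(\lambda)=P(A\bs+\lambda\rho\bu)$. Along this segment, each monomial is a product of at most $q$ affine functions of $\lambda$, each bounded by $M$ and with slope at most $\rho M$. Its $\nu$-th derivative is thus at most $(q\rho)^\nu M^q$ in absolute value. With $K=q\Gamma$, we obtain
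\begin{equation}\label{eq:psi}
|\psi^{(\nu)}(\lambda)|\le\norm{P}_*(K\rho)^\nu\qquad\text{for all }\nu\ge1.
\end{equation}
Since $1/\delta\ge d^3$, we have $2K\le\delta^{-(2q+1)}$. The definition of $\rho$ then gives
\begin{equation}\label{eq:Krho}
2K\rho/\tau\le\sqrt\rho\le1.
\end{equation}
In particular, $P$ differs from $P(A\bs)$ by at most $\tau\norm{P}_*/2$ on the cell of $\bs$. Claim (i) now follows from Proposition~\ref{prop:digits}.

For (ii), apply Proposition~\ref{prop:digits} to $P-\zeta$ for each $\zeta\in Z$. With probability at least $1-|Z|\delta$, the values of $P$ on the whole cell are at distance at least $\tau\norm{P}_*/2$ from $Z$. On this event, let $\tilde P$ be the degree $q$ Taylor polynomial of $\bu\mapsto\sigma(P(A\bs+\rho\bu))$ at the origin. Its error at $\bu$ is at most $\sup_\lambda|(\sigma\circ\psi)^{(q+1)}(\lambda)|$.

By Fa\`a di Bruno's formula, this derivative is a sum over the partitions of a set of $q+1$ elements. A partition into $\nu$ blocks of sizes $n_1,\ldots,n_\nu$ contributes $\sigma^{(\nu)}(\psi)\prod_i\psi^{(n_i)}$. By Assumption~\ref{asm:lb} and Eqs.~(\ref{eq:psi}) and~(\ref{eq:Krho}), the absolute value of this term is at most
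\[
C_\nu\left(\frac{\tau\norm{P}_*}{2}\right)^{1-\nu}\norm{P}_*^\nu(K\rho)^{q+1}
\le C_\nu\norm{P}_*\left(\frac{2K\rho}{\tau}\right)^{q+1}
\le C_\nu\norm{P}_*\rho^{(q+1)/2}.
\]

It remains to note that $\norm{P}_*\le C'\sup_Q|P|$, with $C'$ depending only on $q$. Indeed, a given monomial involves at most $q$ variables. Set the other variables to zero, and use the equivalence of norms on polynomials of degree at most $q$ on $[0,1]^q$.
\end{proof}

Next, we show that the label is hidden from every small network of depth $k$.

\begin{lemma}\label{lem:correlation}
Let $\Ncal:\reals^d\to\reals$ be a network as in case (a) or (b) of Thm.~\ref{thm:lb}, except that in case (b) its weights may be as large as $mB$. Then, for $(\bx,y)$ drawn according to Eq.~(\ref{eq:x}),
\[
\E\left[(2\clip(\Ncal(\bx))-1)(2y-1)\right]\le\Ocal(m^{-2}).
\]
\end{lemma}

\begin{proof}
Once $\bs_1,\ldots,\bs_j$ are fixed, $\bx$ is an affine function of $\bu_j$, and we regard every neuron as a function of $\bu_j\in Q$. We first show that with probability $1-\Ocal(m\delta)$ over $\bs_1,\ldots,\bs_{k-1}$, there is a polynomial $P$ of degree at most $q$ such that
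\begin{equation}\label{eq:collapse}
|\Ncal(\bx)-P(\bu_{k-1})|\le\rho\qquad\text{for all }\bu_{k-1}\in Q.
\end{equation}

\emph{Case (a).} Suppose that, given $\bs_1,\ldots,\bs_{j-1}$, all neurons in the first $j-1$ layers are affine in $\bu_{j-1}$ on $Q$. This is vacuous for $j=1$. The input to a neuron in layer $j$ is then an affine function of $\bu_{j-1}$, and this function does not depend on $\bs_j$. By Lemma~\ref{lem:neuron}(i), except with probability $\delta$, it is either nonnegative or negative on the entire cell of $\bs_j$. In both cases the neuron is affine in $\bu_j$. Neurons in earlier layers are affine in $\bu_j$ as well. A union bound over the at most $m$ neurons gives Eq.~(\ref{eq:collapse}), with no error.

\emph{Case (b).} Let $\Lambda=\rho^{-(\beta+1)}=B/\rho$. The absolute values of the weights entering any neuron, or the output, sum to at most $(d+m+1)mB\le3m^2B$. Since $1/\rho\ge m^3$ and $d$ is large, $\Lambda$ exceeds this sum by any required constant factor. As $\sigma$ is Lipschitz, the inputs and outputs of the neurons in layer $j$ are bounded by $\Lambda^j$ for all $\bx\in Q$. Put
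\[
\varepsilon_j=j\Lambda^j\rho^{q/2}.
\]
Our assumption on $q$ gives $\varepsilon_j\le k\rho^2\le\rho$ for all $j\le k$.

Suppose that, given $\bs_1,\ldots,\bs_{j-1}$, each neuron in the first $j-1$ layers is within $\varepsilon_{j-1}$ of a polynomial of degree at most $q$ in $\bu_{j-1}$, uniformly on $Q$. The input to a neuron in layer $j$ is then within $3m^2B\varepsilon_{j-1}\le1$ of such a polynomial $P'$, which does not depend on $\bs_j$. Hence $\sup_Q|P'|\le2\Lambda^j$, and the output of the neuron is within $\Lambda\varepsilon_{j-1}$ of $\sigma(P')$. By Lemma~\ref{lem:neuron}(ii), except with probability $|Z|\delta$, this output is within
\[
\Lambda\varepsilon_{j-1}+2C\Lambda^j\rho^{(q+1)/2}\le\varepsilon_j
\]
of a polynomial of degree at most $q$ in $\bu_j$. Neurons in earlier layers keep their approximations, since an affine substitution does not increase the degree. By induction and a union bound, with probability at least $1-m|Z|\delta$, all hidden neurons are approximated to within $\varepsilon_{k-1}$. The output is then approximated to within $\Lambda\varepsilon_{k-1}\le\varepsilon_k\le\rho$, which is Eq.~(\ref{eq:collapse}).

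\emph{The last digit.} Let $\bx^0$ and $\bx^1$ be the values of $\bx$ for $y=0$ and $y=1$, with the same strings $\bs_1,\ldots,\bs_k$. The expectation in the lemma equals $\E[\clip(\Ncal(\bx^1))-\clip(\Ncal(\bx^0))]$. Condition on strings $\bs_1,\ldots,\bs_{k-1}$ for which Eq.~(\ref{eq:collapse}) holds. The two corresponding values of $\bu_{k-1}$ both lie in the cell of $\bs_k$. We have
\begin{equation}\label{eq:layercake}
\clip(t)=\int_0^1\ind{t\ge\theta}\,d\theta.
\end{equation}
For each $\theta$, Lemma~\ref{lem:neuron}(i) shows that $\ind{P\ge\theta}$ is constant on this cell except with probability $\delta$. The conditional expectation is therefore at most $\delta+2\rho$. Altogether, the expectation is at most $\Ocal(m\delta)+\delta+2\rho=\Ocal(m^{-2})$.
\end{proof}

We now pass from the distribution of $(\bz,\bx,y)$ to the sample, using two standard facts. First, suppose that a family of $\{0,1\}$-valued functions has $p$ real parameters and can be evaluated using $L$ arithmetic operations and comparisons. Then its VC dimension is $\Ocal(pL)$ (\citep{goldberg1995}; see also \citep[Theorem~8.4]{anthony1999}). Second, for a family of VC dimension $V\ge1$ and $n$ independent samples, the expected largest deviation between empirical and true means is $\Ocal(\sqrt{V/n})$ \citep[Theorem~8.3.23]{vershynin2018}.

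\begin{lemma}\label{lem:sample}
Let $\Fcal$ be the class of networks on $\reals^{2d}$ in case (a) or (b) of Thm.~\ref{thm:lb}, except that in case (b) the weights may be as large as $8B$. With probability at least $\frac12$, the sample is separated and
\[
\sup_{\Ncal\in\Fcal}\ \frac1{m^8}\sum_{i=1}^{m^8}\left(2\clip(\Ncal(\bz_i,\bx_i))-1\right)(2y_i-1)\le\Ocal(m^{-2}).
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\pr[\inner{\bz_i,\bz_j}>\frac12]\le e^{-d/8}$ for $i\ne j$. Since $m\le2^{d/100}$, the sample fails to be separated with probability at most $2^{0.16d}e^{-d/8}\le\frac14$.

Let $g_\Ncal(\bz,\bx,y)=(2\clip(\Ncal(\bz,\bx))-1)(2y-1)$. Fixing $\bz$ turns $\Ncal$ into a network on $\reals^d$ with the same depth and size. In case (b), its weights are at most $8B(1+\sqrt d)\le mB$. Since $\bz$ is independent of $(\bx,y)$, Lemma~\ref{lem:correlation} gives $\E[g_\Ncal]\le\Ocal(m^{-2})$. It remains to show that with probability at least $\frac34$, the empirical mean of every $g_\Ncal$ is within $\Ocal(m^{-2})$ of its expectation.

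In case (a), every network in $\Fcal$ is an instance of a single architecture with $m$ ordered neurons. Each neuron reads the input and all earlier neurons, and applies $t\mapsto\alpha\relu{t}+\alpha'\ind{t\ge0}$ with its own parameters $\alpha,\alpha'$. Hence the indicator of the event $\ind{\Ncal(\bz,\bx)\ge\theta}=y$ has $\Ocal(m^2)$ parameters, including $\theta$, and is evaluated using $\Ocal(m^2)$ operations. These indicators form a family of VC dimension $\Ocal(m^4)$. By Markov's inequality, with probability at least $\frac34$, all of their empirical means are accurate to within $\Ocal(\sqrt{m^4/m^8})=\Ocal(m^{-2})$. By Eq.~(\ref{eq:layercake}), $(g_\Ncal+1)/2$ is an average of such indicators, and the claim follows.

In case (b), there are at most $(m+1)^k$ choices of layer sizes, and each has $\Ocal(m^2)$ parameters in $[-8B,8B]$. The depth is fixed, $\sigma$ is Lipschitz and $B=m^{\Ocal(1)}$. So for inputs in $[-M,M]^{2d}$, the output is $m^{\Ocal(1)}$-Lipschitz in the parameters. Rounding the parameters gives a family of $\exp(\Ocal(m^2\log m))$ networks that approximates every member of $\Fcal$ to within $m^{-2}$ on these inputs. By Hoeffding's inequality, the empirical mean of a fixed $g_\Ncal$ deviates by more than $m^{-2}$ with probability at most $2\exp(-m^4/2)$. A union bound completes the proof.
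\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lb}]
Fix a sample satisfying the conclusion of Lemma~\ref{lem:sample}, and let $\Ncal$ be a network as in the theorem. A uniform point of $\Acal$ has the form $\bp=\bp_i+\bxi$, where $i$ and $\bxi\in[-r,r]^{2d}$ are uniform and independent. For fixed $\bxi$, the function
\[
(\bz,\bx)\mapsto4\,\Ncal\left(\left(\frac{\bz}{2},\frac{\bx}{2M\sqrt d}\right)+\bxi\right)
\]
belongs to $\Fcal$, since in case (b) its weights are at most $4B(1+2dr)\le8B$. Let $h=\clip(4\Ncal(\bp))$. Applying Lemma~\ref{lem:sample} for each $\bxi$ and averaging, we get
\begin{equation}\label{eq:final_cor}
\E[(2h-1)(2y_i-1)]\le\Ocal(m^{-2}).
\end{equation}
Clipping cannot increase the distance to $y_i\in\{0,1\}$, so
\[
\E\left[\left(\Ncal(\bp)-\frac{y_i}4\right)^2\right]
\ge\frac1{64}\E\left[\left((2h-1)-(2y_i-1)\right)^2\right]
\ge\frac{1-2\E[(2h-1)(2y_i-1)]}{64}
\ge\frac1{64}-\Ocal(m^{-2}).
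\]
By Eq.~(\ref{eq:f_cube}) and the triangle inequality, the $L_2$ distance between $\Ncal$ and $f$ is at least $\frac18-\Ocal(m^{-2})$. This gives Eq.~(\ref{eq:main_lb}) for large $d$.

In case (a), Eq.~(\ref{eq:final_cor}) also holds for $L\cdot\Ncal$, for every $L>0$ and with the same constant. As $L\to\infty$, the corresponding $h$ converges pointwise to $\ind{\Ncal(\bp)>0}$. By Eq.~(\ref{eq:f_cube}), we have $y_i=\ind{f(\bp)>\frac18}$. Dominated convergence now gives Eq.~(\ref{eq:main_sign}).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ub}}\label{app:ub}

\begin{proof}
Define $S$ by Eq.~(\ref{eq:S}). In case (a), use the functions $I$ and $T$ of Example~\ref{ex:relu}, and put $\varepsilon=0$. In case (b), use those given by Assumption~\ref{asm:ub} with $R=2M$ and $\varepsilon=\rho^{k+2}$. The map $S$ uses one copy of $I$ and $M-1$ copies of $T$ per coordinate. It is therefore computed by one hidden layer, of width $15d$ in case (a) and at most $\kappa Md$ in case (b). Let
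\[
\Ncal'(\bz',\bx')=\tfrac14\inner{\be_1,S^{\circ k}(2M\sqrt d\,\bx')},
\]
where $S^{\circ k}$ is the $k$-fold composition of $S$. After merging consecutive affine maps, $\Ncal'$ has depth $k+1$.

\emph{Accuracy.} Let $\bu\in A_0\bs+[-\frac14,\frac12]^d$, and write $n_i=(A_0\bs)_i$. The number $u_i-n+\frac38$ is at least $\frac18$ if $n\le n_i$, and at most $-\frac18$ if $n>n_i$. So $T(u_i-n+\frac38)$ is within $\varepsilon$ of $\ind{n\le n_i}$. The sum defining $\hat\bs(\bu)$ therefore telescopes, and $\norm{\hat\bs(\bu)-\bs}_\infty\le M\varepsilon$. Since $A$ has $3qd$ columns and entries in $[0,M]$,
\begin{equation}\label{eq:S_error}
\left\|S(\bu)-\frac{\bu-A\bs}{\rho}\right\|_\infty\le\frac{4qdM^2\varepsilon}{\rho}.
\end{equation}

Now let $(\bz',\bx')$ lie in the cube around $\bp_i$, and let $\bu_0,\ldots,\bu_k$ be the sequence in Eq.~(\ref{eq:x}) that produced $\bx_i$. Put
\[
\Delta_j=\norm{S^{\circ j}(2M\sqrt d\,\bx')-\bu_j}_\infty,
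\]
so that $\Delta_0\le2M\sqrt d\,r$. If $\Delta_{j-1}\le\frac14$, then Eqs.~(\ref{eq:cell}) and~(\ref{eq:S_error}) give $\Delta_j\le(\Delta_{j-1}+4qdM^2\varepsilon)/\rho$. By induction, for all $j\le k$,
\[
\Delta_j\le\rho^{-j}\left(2M\sqrt d\,r+4jqdM^2\varepsilon\right)\le\rho.
\]
In case (a) the last inequality holds for every $k$, since $\varepsilon=0$. As $\bu_k=y_i\be_1$, the output of $\Ncal'$ is within $\rho$ of $y_i/4$. By Eq.~(\ref{eq:f_cube}), it is within $2\rho\le1/m$ of $f$.

\emph{Weights.} Let $G\ge1$ bound the weights of $I$ and $T$. Each weight of $\Ncal'$ is a sum of $\Ocal(d)$ terms of magnitude $\Ocal(G^2/\rho)$, with constants depending only on $q$ and $\kappa$. For large $d$, it is thus at most $d^2G^2/\rho$. In case (a), $G=4$, and this is at most $\rho^{-2}$. In case (b), $G=(4M/\varepsilon)^\kappa\le\rho^{-\kappa(k+3)}$, and this is at most $\rho^{-\omega}$.
\end{proof}

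\subsection{Proofs of Thms.~\ref{thm:main} and~\ref{thm:smooth}}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $q=1$, so that Eq.~(\ref{eq:range}) reads $d\le m\le2^{d/100}$. Fix a sample given by Thm.~\ref{thm:lb}(a), and apply Thm.~\ref{thm:ub}(a) to it. Since $\rho$ is a fixed negative power of $m$, the weights are at most $m^C$, and the side $2\rho^{k+2}$ of the cubes is at least $m^{-Ck}$, for a universal constant $C$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:smooth}]
Let $\omega=2\kappa(k+3)+2$, $\beta=a\omega$ and $q=2k(\beta+1)+4$. These depend only on $\sigma,k$ and $a$. For $C\ge50\cdot2^q$, the range of $m$ in the theorem is contained in that of Eq.~(\ref{eq:range}). Put $W=\rho^{-\omega}$, which lies in $[m,m^C]$ when $C$ is large enough. Then $W^a=\rho^{-\beta}$. A sample given by Thm.~\ref{thm:lb}(b) satisfies the first claim of the theorem, and Thm.~\ref{thm:ub}(b), applied to this sample, gives the second.
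\end{proof}

\end{document}
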